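# Competitive Due Date Scheduling with Few Postponements

Claude

*Autonomous unpublished manuscript*

**Abstract** A company quotes a due date for each job on arrival, and wants to minimize the total weighted quoted lead time on one preemptive machine. Bansal, Chan and Pruhs showed that with constant speed augmentation the optimal deterministic competitive ratio is $\Theta(\log k)$, where $k$ is the ratio of the largest to the smallest job density. We ask what happens if the company may postpone a due date a few times, and is charged for the last date it quotes.

Each postponement turns out to be worth one more logarithm. At any fixed speed $1+\epsilon\le 2$, the optimal ratio with one postponement per job is $\Theta(\log\log k)$, and with $q$ postponements it is $\Theta(\log^{(q+1)}k)$. More generally, suppose that at most a $\delta$ fraction of the weight may be postponed at all, and let
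$$\Lambda=\max\{\log^{(q+1)}k,\ \min\{\log k,\log(1/\delta)\}\}.$$
For known $k$ we give a deterministic $(1+\epsilon)$-speed $O(\Lambda/\epsilon)$-competitive algorithm. We prove a matching lower bound whenever $\Lambda$ exceeds a constant multiple of $\log(2/\epsilon)$, even for randomized algorithms and unweighted jobs.

We then consider unweighted jobs at unit speed. Here every finite $q$ leaves the ratio at $\Omega(k)$. However, postponing a $\delta$ fraction of the jobs as often as needed gives an $O(1/\delta)$-competitive algorithm, and for large $k$ a polynomial dependence on $1/\delta$ is necessary.

**Keywords** Online algorithms · Scheduling · Due dates · Resource augmentation · Recourse

> "I love deadlines. I love the whooshing noise they make as they go by."
> Douglas Adams

## 1 Introduction

Consider a workshop that has promised a table for March and then receives a flood of urgent orders. It is unlikely to keep the promise at any price, and it is just as unlikely to abandon the order. It will call the customer and offer a date in May. Customers tolerate such calls if they are rare and if nobody receives too many. In this paper we determine how much shorter the workshop's quotes can be as a result of this tolerance.

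We use the framework of Bansal, Chan and Pruhs [2]. Jobs $J_1,J_2,\ldots$ arrive in this order at a single preemptive machine. Job $J_i$ has release time $r_i$, work $w_i$, weight $c_i$ and *density* $c_i/w_i$. The algorithm knows a bound $k$ on the ratio of any two densities. At time $r_i$ it must quote a due date for $J_i$.

We add one operation. At any time up to a job's current due date, the algorithm may *postpone* the job by announcing a later one. Every job must finish by its last due date $d_i$. The objective is the weighted *quoted lead time* $\sum c_i(d_i-r_i)$. Due dates never move earlier, since otherwise the first quote would be meaningless.

An algorithm is *$(q,\delta)$-reliable* if on every input

- no job is postponed more than $q$ times, and
- the jobs that are ever postponed carry at most a $\delta$ fraction of the total weight (in expectation, if the algorithm is randomized).

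We allow $q\in\{0,1,\ldots,\infty\}$ and $0<\delta\le1$. The problem in [2] is the case $q=0$.

An offline scheduler can quote exact completion times. Its optimal cost $OPT$ is therefore the minimum weighted flow time on a unit speed machine. An algorithm is $s$-speed $R$-competitive if, using a machine of speed $s$, its expected cost on every fixed input is at most $R\cdot OPT$ [7].

Throughout, $\log x$ means $\max\{1,\log_2x\}$. We write $\log^{(m)}$ for its $m$-fold iterate, with $\log^{(\infty)}x=1$, and $\log^*x$ for the least $m$ with $\log^{(m)}x=1$.

**Postponements with Extra Speed** Let $0<\epsilon\le 1$ and
$$\Lambda=\max\{\log^{(q+1)}k,\ \min\{\log k,\log(1/\delta)\}\}.$$
Our main result, in Sect. 2, is a $(q,\delta)$-reliable algorithm, TOWER, that is $(1+\epsilon)$-speed $O(\Lambda/\epsilon)$-competitive. We show that every randomized $(q,\delta)$-reliable algorithm of this speed has ratio $\Omega(\Lambda)$, and ratio $\Omega(\Lambda/\epsilon)$ if $\Lambda\ge135\log(2/\epsilon)$. All hidden constants are absolute. For fixed $\epsilon$ this determines the whole tradeoff. In particular:

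- One postponement per job improves the optimal ratio from $\Theta(\log k)$ to $\Theta(\log\log k)$.
- For a constant ratio, $\log^*k-O(1)$ postponements per job are necessary and sufficient.
- With $\log^*k$ postponements available, keeping the original promise for a $1-\delta$ fraction of the weight costs $O(\log(1/\delta))$, however large $k$ is.

TOWER never withholds bad news. At every moment, all outstanding due dates will be met if no further job arrives. The lower bounds also hold for algorithms that postpone only at the last moment.

**Postponements at Unit Speed** In Sect. 3 we show that the two kinds of tolerance behave very differently without extra speed. For every finite $q$ the ratio is at least $k/2$, even for unweighted jobs and $\delta=1$. On the other hand, for unweighted jobs there is an $(\infty,\delta)$-reliable $O(1/\delta)$-competitive algorithm. Our lower bound in this case is $\Omega(\min\{k,1/\sqrt\delta\})$, and we do not close the gap.

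**Related Previous Work** The closest work is [2]. For $q=0$ it gives the $(1+\epsilon)$-speed algorithm BIT, whose ratio is logarithmic in $k$. It also gives deterministic lower bounds of $\Omega((\log k)/c)$ at integer speed $c>1$ and $\Omega(\sqrt k)$ at unit speed. We take several ideas from BIT: density classes served in order of arrival, spare speed shared among the classes, and quotes proportional to the backlog of a job's class. Our hard instances are assembled from the two gadgets in [2], namely batches of halving job size and a stream of small jobs.

Eden et al. [5] prove logarithmic bounds for total completion time when each job must be given an irrevocable time slot on arrival. Kaminsky and Lee [8] give an asymptotic probabilistic analysis of irrevocable quotes. Limits on the fraction of late jobs are standard in stochastic models of due date setting [6, 11], and Steiner and Zhang [10] study the revision of due dates as an offline problem.

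Our parameter $\delta$ resembles the rejection budget of Choudhury et al. [4], but our postponed jobs must still be finished and paid for. Levels spaced by a tower function were used by Bender et al. [3] to reschedule unit jobs within given windows at $O(\log^*n)$ moves per update. We know of no earlier competitive analysis of quoted lead time with a limited number of postponements.

## 2 Minimizing Weighted Quoted Lead Time with Extra Speed

In this section $0<\epsilon\le1$. For an integer $j$, we say that $J_i$ is in *class* $j$ if $2^j\le c_i/w_i<2^{j+1}$. Sums over classes range over all integers.

### 2.1 The Algorithm TOWER and Its Analysis

We begin with the intuition. BIT insures every class against all denser classes, so it must divide its spare speed into $\log k$ parts. We insure a class only against the $h$ classes just above it. The spare speed is distributed so that, when this insurance fails, even the optimal schedule holds a large backlog of work that is $2^h$ times denser. That backlog pays for a second quote that is exponentially longer, which is enough to insure against $2^h$ classes. We then repeat.

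Every schedule that we construct serves the jobs of a class in order of arrival, so it is specified by the rate that it gives to each class. Let $V^S_j(t)$ be the unfinished work of class $j$ at time $t$ in schedule $S$, and let $V^S_{>j}=\sum_{a>j}V^S_a$. We say that $S'$ *dominates* $S$ if $V^{S'}_j(t)\le V^S_j(t)$ for all $j$ and $t$. In that case no job ever has more remaining work in $S'$ than in $S$.

The *base schedule* $S_0$ has unit speed and always serves the highest nonempty class. We write $V$ for $V^{S_0}$. Let $x_i$ be the work that $S_0$ has left at time $r_i$ on $J_i$ and the earlier jobs of its class. Note that $x_i\ge w_i$, and that $x_i$ is known when $J_i$ arrives. Define
$$F=\sum_j2^j\int V_j(t)\,dt=\sum_j2^j\int V_{>j}(t)\,dt .$$
The two sums agree because $\sum_{j<a}2^j=2^a$.

**Observation 1** *Adding jobs to the input does not decrease the remaining work of any job at any time in $S_0$.*

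*Proof* The schedule $S_0$ follows a fixed priority order on the jobs. By induction along this order, the set of times at which some job of higher priority is pending can only grow. □

**Lemma 1** *$F\le OPT$ and $\sum_i c_ix_i\le4F$.*

*Proof* The schedule $S_0$ works on the classes above $j$ whenever it can, so it minimizes $V_{>j}(t)$ among unit speed schedules. Hence $F$ is at most the corresponding expression for the optimal schedule. In any schedule $S$, the sum $\sum_j2^jV^S_j(t)$ is at most the weight of the pending jobs. This gives $F\le OPT$.

In $S_0$, a job $J_i$ of class $j$ waits for at least $x_i-w_i$ time units before it starts. Its remaining work therefore contributes at least
$$2^j\big(w_i(x_i-w_i)+w_i^2/2\big)\ge 2^jw_ix_i/2\ge c_ix_i/4$$
to $F$. □

Our basic operation takes a schedule $S$ of speed $s$, a number $\eta>0$ and an integer $h\ge1$. It produces a schedule $S'$ of speed $s+\eta$, which we call the *$(\eta,h)$-boost* of $S$.

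At time $t$, let $y_j$ be the rate that $S$ gives to class $j$, and let $A$ be the set of classes that are nonempty in $S'$. Then $S'$ serves each $j\in A$ at rate $y_j+e_j$, where
$$e_j=\Big(s+\eta-\sum_{a\in A}y_a\Big)\cdot\frac{2^{j/h}}{\sum_{a\in A}2^{a/h}} .$$
We put $e_j=0$ for $j\notin A$. Thus $S'$ shares out both its extra speed and the speed that $S$ spends on classes that $S'$ has already emptied.

**Lemma 2** *Let $S$ dominate $S_0$, and let $S'$ be its $(\eta,h)$-boost. Then $S'$ dominates $S$. Moreover, if a job $J_i$ of class $j$ is unfinished in $S'$ at a time $t\ge r_i$, then*
$$V_{>j+h}(t)\ge\eta(t-r_i)-4hx_i .$$

*Proof* Let $D_a=V^S_a-V^{S'}_a$. This function is continuous and is initially zero. It is nondecreasing while $a\in A$, and it is nonnegative while $a\notin A$. So $D_a\ge0$ at all times, which is the first claim.

Throughout $[r_i,t]$ we have $j\in A$. Hence $S'$ uses its full speed, and $\sum_aD_a$ grows at rate at least $\eta$. Each $D_a$ grows at rate at most $e_a$, and
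$$\sum_{a\le j+h}e_a\le e_j\sum_{a\le j+h}2^{(a-j)/h}=\frac{2e_j}{1-2^{-1/h}}\le4he_j .$$
Here we used $1-2^{-z}\ge z/2$ for $0\le z\le1$. So $D=\sum_{a>j+h}D_a$ grows at rate at least $\eta-4he_j$.

Since $S'$ dominates $S_0$ and has not finished $J_i$, it does at most $x_i$ work on class $j$ during $[r_i,t]$. In particular $\int_{r_i}^te_j\le x_i$. As $D(r_i)\ge0$, we obtain
$$V_{>j+h}(t)\ge V^S_{>j+h}(t)\ge D(t)\ge\eta(t-r_i)-4hx_i .\qquad\square$$

We can now define TOWER. If $q=\infty$, we replace $q$ by $\log^*k$, which does not change $\Lambda$. For $m=1,\ldots,q+1$ let
$$h_1=\lceil\Lambda\rceil,\qquad h_{m+1}=2^{h_m},\qquad\eta_m=\epsilon/2^m,\qquad\lambda_m=16h_m/\eta_m .$$
Since $h_1\ge\log^{(q+1)}k$, we have $h_{q+1}\ge\log k$.

**Processing Jobs** Let $S_m$ be the $(\eta_m,h_m)$-boost of $S_{m-1}$. TOWER simulates $S_0,\ldots,S_q$ and executes $S_{q+1}$, whose speed is less than $1+\epsilon$. The rates depend only on the current state. They change only when a job arrives or a class empties in one of the schedules.

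**Setting Due Dates** Every job has a *level*, which is initially 1. A job $J_i$ at level $m$ has due date $r_i+\lambda_mx_i$. After each arrival, TOWER computes when each pending job, including the new one, would finish if nothing else arrived. While some job would miss its due date, TOWER raises its level by one.

The next lemma shows that level $q+1$ always suffices. Call a job $J_i$ of class $j$ *$m$-blocked* if at every time $t$ in the window
$$W_i=[\,r_i+\lambda_mx_i/2,\ r_i+\lambda_mx_i\,],$$
the job is unfinished in $S_0$ and $V_{>j+h_m}(t)\ge4h_mx_i$.

**Lemma 3** *If TOWER ever finds that a job would miss its level $m$ due date, then that job is $m$-blocked. No job is $m$-blocked if $h_m\ge\log k$.*

*Proof* Let the job be $J_i$, of class $j$. First consider the input consisting of the jobs that have arrived at that moment. On this input, $J_i$ is unfinished in $S_{q+1}$ throughout $W_i$. By domination, the same holds in $S_m$ and $S_0$. For $t\in W_i$, Lemma 2 gives
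$$V_{>j+h_m}(t)\ge\eta_m\lambda_mx_i/2-4h_mx_i=4h_mx_i .$$
By Observation 1, both conditions in the definition persist when the later jobs are added.

For the second claim, the classes of any two jobs differ by at most $\lceil\log k\rceil$. So $V_{>j+h_m}$ is identically zero when $h_m\ge\log k$. □

It remains to show that blocked jobs are exponentially cheap and exponentially rare.

**Lemma 4** *Let $X$ be the set of $m$-blocked jobs, and write $h=h_m$ and $\lambda=\lambda_m$. Then*
$$\sum_{i\in X}c_ix_i\le\frac{2F}{\lambda h2^{h}}\qquad\text{and}\qquad\sum_{i\in X}c_i\le\frac{12}{\lambda2^{h}}\sum_ic_i .$$

*Proof* Fix a class $j$. Let $X_j$ be the set of its $m$-blocked jobs, and let $G(t)=\{i\in X_j:t\in W_i\}$. Suppose that $G(t)$ is nonempty, and let $J_a$ and $J_b$ be its earliest and latest jobs.

As $J_a$ is unfinished in $S_0$ at time $t$, no other job of $G(t)$ has been started. All their work is therefore counted in $x_b$, that is,
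$$\sum_{i\in G(t)\setminus\{a\}}w_i\le x_b. \tag{1}$$

Since $w_a\le x_a$ and both $J_a$ and $J_b$ are blocked, (1) gives
$$\sum_{i\in G(t)}w_i\le x_a+x_b\le \frac{V_{>j+h}(t)}{2h}.$$
The window $W_i$ has length $\lambda x_i/2$, so
$$\sum_{i\in X_j}w_ix_i=\frac2\lambda\int\sum_{i\in G(t)}w_i\,dt\le\frac1{\lambda h}\int V_{>j+h}(t)\,dt .$$
Multiplying by $2^{j+1}$ and summing over $j$ proves the first inequality.

For the second, every $i\in G(t)$ satisfies
$$x_i\ge(t-r_i)/\lambda\ge(t-r_b)/\lambda\ge x_b/2. \tag{2}$$
By (1), (2) and $w_a\le x_a$, we have $\sum_{i\in G(t)}w_i/x_i\le3$.

Whenever $G(t)$ is nonempty, $S_0$ is serving a class above $j+h$. The total length of these times is thus at most $P_{>j+h}$, the total work of all jobs in those classes. Hence
$$\sum_{i\in X_j}w_i=\frac2\lambda\int\sum_{i\in G(t)}\frac{w_i}{x_i}\,dt\le\frac6\lambda P_{>j+h}.$$
Multiply by $2^{j+1}$, sum over $j$, and use $\sum_j2^jP_{>j}\le\sum_ic_i$. □

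**Theorem 5** *For $0<\epsilon\le1$, TOWER is $(q,\delta)$-reliable and $(1+\epsilon)$-speed $(128\lceil\Lambda\rceil/\epsilon+7)$-competitive.*

*Proof* By Lemma 3, no job needs a level above $q+1$. So each job is postponed at most $q$ times. After each arrival, all due dates are consistent with the schedule that TOWER follows until the next arrival. Thus postponements are announced in time, and final due dates are met.

Every postponed job is 1-blocked. If $h_1\ge\log k$, there are no such jobs. Otherwise $h_1\ge\log(1/\delta)$, and by Lemma 4 they carry at most a fraction $2^{-h_1}\le\delta$ of the weight.

A job that ends at level $m+1$ is $m$-blocked. Since $\lambda_{m+1}/\lambda_m=2\cdot2^{h_m}/h_m$, Lemmas 1 and 4 bound the cost by
$$\lambda_1\sum_ic_ix_i+\sum_{m=1}^{q}\lambda_{m+1}\frac{2F}{\lambda_mh_m2^{h_m}}\le\frac{128h_1}{\epsilon}F+\sum_{m=1}^q\frac{4F}{h_m^2}.$$
As $h_m\ge m$, the last sum is at most $7F$. Finally, $F\le OPT$. □

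The result carries over to unrelated machines, where the work of a job depends on the machine that runs it. Here we let $k$ bound the ratio of densities on each machine.

**Corollary 6** *For $0<\epsilon\le1$, there is a $(q,\delta)$-reliable $(1+\epsilon)$-speed $O(\Lambda/\epsilon^2)$-competitive algorithm for unrelated machines without migration.*

*Proof* For every $\epsilon'\in(0,1]$, Anand, Garg and Kumar [1] give a $(1+\epsilon')$-speed $O(1/\epsilon')$-competitive algorithm for weighted flow time that assigns each job to a machine on arrival. Simulate it with $\epsilon'=\epsilon/3$ and copy its assignment.

On each machine, run TOWER with parameter $\epsilon'$, treating $1+\epsilon'$ as the unit of speed. The speed used is $(1+\epsilon')^2\le1+\epsilon$. By Theorem 5, the cost on each machine is $O(\Lambda/\epsilon)$ times the simulated weighted flow time there. □

### 2.2 Lower Bounds

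The adversary keeps the machine slightly overloaded with batches of ever smaller jobs. The input might end just after any batch, so that batch must receive short quotes. When these expire, the optimal cost has grown only exponentially, which limits the second quotes, and so on. Every batch is thus forced to finish within a time given by a tower of exponentials, and the overload lasts longer than that.

All jobs have weight 1. Let $B$ and $N$ be positive integers, and put
$$T=\frac B{8\epsilon},\qquad H=2NT .$$
We assume that $1\le T\le2^B$. Let $\sigma=H/\lceil2^{9NB}H\rceil$. Then $H/\sigma$ is an integer and $2^{9NB}\le1/\sigma\le2^{10NB}$. There are two kinds of jobs.

- A *stream job* of size $\sigma$ is released at each of the times $0,\sigma,2\sigma,\ldots$
- For integers $p\ge0$ and $0\le b<B$, *batch* $(p,b)$ is released at time $pT+b/B$. It consists of $2^{2Bp+b}$ equal jobs of total work 1.

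Let $I(p,b)$ consist of all jobs released no later than batch $(p,b)$. We use only the input $I=I(2N,0)$, which ends at time $H$, and its prefixes. Their density ratio is at most $2^{10NB}$.

**Lemma 7** *$OPT(I(p,b))\le12\cdot2^{2Bp+b}$.*

*Proof* Let $e=2Bp+b$. Run every stream job on arrival. These jobs finish by time $pT+2$, and their total flow time is at most $pT+2\le2\cdot2^e$. Then run the batches in reverse order of release.

A batch $(p',b')$ with $2^{e-g}$ jobs is preceded by at most $g$ batches. So each of its jobs has flow time at most $(p-p')T+g+3$. The terms $g+3$ contribute at most $\sum_{g\ge0}2^{e-g}(g+3)=8\cdot2^e$.

The batches with $p'=p-u$ contain fewer than $2^{2B(p-u)+B}$ jobs. Since $T\le2^B$, the terms $(p-p')T$ contribute at most $4^{Bp}\sum_{u\ge1}u\,4^{-B(u-1)}\le2\cdot2^e$. □

**Lemma 8** *Suppose that a $(1+\epsilon)$-speed algorithm has expected cost at most $\frac T{48}OPT(I)$ on $I$. Let $Z$ be the work that it does on batches by time $H$. Then $\mathbb E[Z]<NB/2$.*

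*Proof* Suppose that $\mathbb E[Z]\ge NB/2$. The stream jobs released before time $H$ have total work $H$. Let $U$ be the part of this work that is unfinished at time $H$. Then $U\ge Z-\epsilon H=Z-NB/4$, so $\mathbb E[U]\ge1/4$.

At least $U/\sigma$ of these jobs are unfinished at time $H$, and their ages are distinct positive multiples of $\sigma$. Their lead times therefore sum to at least $U^2/(2\sigma)$. By Jensen's inequality, the expected cost is at least $1/(32\sigma)\ge2^{9NB-5}$.

But Lemma 7 gives $\frac T{48}OPT(I)\le2^{B+4NB-2}<2^{9NB-5}$, a contradiction. □

**Theorem 9** *Let $0<\epsilon\le1$. Every randomized $(q,\delta)$-reliable $(1+\epsilon)$-speed algorithm has competitive ratio $\Omega(\Lambda)$. If $\Lambda\ge135\log(2/\epsilon)$, its ratio is $\Omega(\Lambda/\epsilon)$. Both bounds hold for unweighted jobs.*

*Proof* We prove the second bound. The first follows by taking $\epsilon=1$, since extra speed can be left unused and the ratio at speed 2 is always at least $1/2$.

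Let $B=\lfloor\Lambda/15\rfloor$. Then $B\ge8+2\log_2(1/\epsilon)$, which ensures $1\le T\le2^B$. Suppose that the algorithm is $(T/48)$-competitive. As $T=\Omega(\Lambda/\epsilon)$, it suffices to derive a contradiction. In each of two cases below we choose $N$ so that $2^{10NB}\le k$, which makes $I$ a legal input.

Run the algorithm on $I$. Fix a batch $(p,b)$ with $p<N$, let $r$ be its release time, and pick a job $J$ from it uniformly at random. For an integer $0\le u\le N$, let $Q(u)$ be the lead time most recently quoted to $J$, once all announcements at time $r+uT$ have been made.

Up to that time, the algorithm cannot distinguish $I$ from $I(p+u,b)$. Quotes never decrease, so Lemma 7 yields
$$\mathbb E[Q(u)]\le\frac T{48}\cdot\frac{OPT(I(p+u,b))}{2^{2Bp+b}}\le\frac T4\,4^{Bu}. \tag{3}$$

We will show that $J$ finishes by time $r+NT\le H$ with probability at least $1/2$. Summing over the $NB$ batches with $p<N$ then gives $\mathbb E[Z]\ge NB/2$, contradicting Lemma 8.

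*Case 1: $\Lambda=\log^{(q+1)}k$.* Here $q$ is finite. Define
$$u_0=0,\qquad u_{m+1}=2^m4^{Bu_m},\qquad N=u_{q+1}.$$
To check that $I$ is legal, put $v_m=10Bu_m$. For $m\ge1$ we have $v_m\ge10Bm$, and hence
$$v_{m+1}=10B\cdot2^{m+v_m/5}\le2^{4B+m+v_m/5}\le2^{v_m}.$$
As $v_1=10B\le\log^{(q+1)}k$, it follows that $2^{10NB}=2^{v_{q+1}}\le k$.

By (3) and Markov's inequality, $\Pr[Q(u_m)>u_{m+1}T]\le2^{-m-2}$. So with probability at least $1/2$,
$$Q(u_m)\le u_{m+1}T\quad\text{for all }m=0,\ldots,q. \tag{4}$$
Suppose that (4) holds and $J$ is unfinished at time $r+NT$. The due date of an unfinished job lies in the future, so
$$Q(u_{m+1})>u_{m+1}T\ge Q(u_m)\quad\text{for all }m=0,\ldots,q.$$
Then $J$ has been postponed $q+1$ times, which is not allowed. Hence (4) implies that $J$ finishes by time $r+NT$.

*Case 2: $\Lambda=\min\{\log k,\log(1/\delta)\}$.* Now $k\ge2^{15B}$ and $\delta\le2^{-15B}$. Take $N=1$. Then $I$ is legal and has at most $H/\sigma+2^{4B+1}\le2^{12B}$ jobs.

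The expected number of postponed jobs is thus at most $1/4$, so with probability at least $3/4$ no job is postponed. By (3), $Q(0)\le T$ with probability at least $3/4$. If both events occur, $J$ finishes by time $r+T$. □

## 3 Minimizing Quoted Lead Time at Unit Speed

In this section all weights are 1 and the online algorithm has a unit speed machine.

### 3.1 The Algorithm for a Few Patient Customers

**Processing Jobs** We run Shortest Remaining Processing Time (SRPT), breaking ties in favor of earlier jobs. SRPT minimizes total flow time [9]. Let $f_i$ be the flow time of $J_i$.

**Setting Due Dates** Let $\rho_a$ be the remaining work of $J_a$ when $J_i$ arrives. In this section we put
$$x_i=w_i+\sum_{a<i}\min\{w_i,\rho_a\},\qquad\lambda=64/\delta .$$
This $x_i$ is the marginal cost of $J_i$, the kind of quantity used for dispatching in [1].

After each arrival, we compute the flow time that each pending job $J_i$ would have if nothing else arrived. Its lead time is set to the smallest of $\lambda x_i,2\lambda x_i,4\lambda x_i,\ldots$ that is at least this value.

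Arrivals do not reorder the pending jobs, so the projected flow time of $J_i$ only increases, and it ends at $f_i$. Hence $J_i$ is postponed only if $f_i>\lambda x_i$, and its final lead time is at most $\max\{\lambda x_i,2f_i\}$.

**Lemma 10** *$\sum_ix_i=OPT$.*

*Proof* Compare SRPT on $J_1,\ldots,J_i$ with SRPT on $J_1,\ldots,J_{i-1}$. The new job has flow time $w_i+\sum_{a<i:\,\rho_a\le w_i}\rho_a$. It delays each job with $\rho_a>w_i$ by $w_i$, and affects no other job. So the total flow time increases by exactly $x_i$. □

**Lemma 11** *Among $n$ jobs, at most $64n/\lambda$ have $f_i>\lambda x_i$.*

*Proof* Call such a job *late*, and let $W_i=[r_i+\lambda x_i/2,\ r_i+\lambda x_i]$. Let *group* $j$ consist of the jobs with $2^j\le w_i<2^{j+1}$. Let $E_j$ be the set of times at which SRPT runs a job of group at most $j$.

While $J_i$ is pending, SRPT spends at most $x_i$ time on $J_i$ and earlier jobs. Any later job that it runs has size at most $w_i$. So a late job $J_i$ of group $j$ satisfies
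$$|W_i\cap E_j|\ge\lambda x_i/2-x_i\ge\lambda x_i/4. \tag{5}$$

At any time, at most one pending job of group $j$ has remaining work below $2^j$. Indeed, while there is one, SRPT runs no job whose remaining work is $2^j$ or more.

Let $G(t)$ be the set of late jobs of group $j$ with $t\in W_i$. Suppose that it has $g\ge1$ members, the latest being $J_b$. All the others were pending when $J_b$ arrived, so
$$x_b\ge2^j\max\{1,g-1\}\ge2^{j-1}g.$$
As in (2), every $i\in G(t)$ has $x_i\ge x_b/2$. Therefore $\sum_{i\in G(t)}1/x_i\le4\cdot2^{-j}$.

By (5), the number of late jobs in group $j$ is at most
$$\frac4\lambda\int_{E_j}\sum_{i\in G(t)}\frac1{x_i}\,dt\le\frac{16}\lambda\,2^{-j}|E_j| .$$
A job of group $a$ contributes less than $2^{a+1}\sum_{j\ge a}2^{-j}=4$ to $\sum_j2^{-j}|E_j|$. Summing over $j$ completes the proof. □

**Theorem 12** *For unweighted jobs, the algorithm above is $(\infty,\delta)$-reliable and 1-speed $(64/\delta+2)$-competitive.*

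*Proof* Lemma 11 gives the reliability. By Lemma 10, the cost is at most $\sum_i(\lambda x_i+2f_i)=(\lambda+2)OPT$. □

### 3.2 Lower Bounds

**Theorem 13** *Every randomized $(q,\delta)$-reliable unit speed algorithm has competitive ratio $\Omega(\min\{k,1/\sqrt\delta\})$. If $q$ is finite, its ratio is at least $k/2$. Both bounds hold for unweighted jobs.*

*Proof* We prolong the instance of [2, Theorem 5]. Let $1\le\kappa\le k$. Release a big job of size 1 at time 0, and a small job of size $1/\kappa$ at each of the times $0,1/\kappa,2/\kappa,\ldots$ Let $K(t)$ consist of the jobs released by time $t$. Running the big job last shows that
$$OPT(K(t))\le2t+1+2/\kappa.$$

Let $C$ be the time at which the algorithm finishes the big job on the infinite sequence. At least one unit of work is always pending, so after time $C$ at least $\kappa$ small jobs are pending. The cost on $K(t)$ is therefore at least $\kappa\max\{t-C,0\}$.

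If $q$ is finite, the big job has a last due date, so $C$ is finite. By dominated convergence, $\mathbb E[\max\{t-C,0\}]/t\to1$ as $t\to\infty$. Taking $\kappa=k$ gives the bound $k/2$.

For the other bound, suppose that the algorithm is $R$-competitive, where $R\ge1$, $9R\le k$ and $\delta\le1/(600R^2)$. Take $\kappa=9R$ and $t=16R$.

Since $OPT(K(0))\le2$, the first quote for the big job is at most $8R$ with probability at least $3/4$. Since $K(t)$ has at most $146R^2$ jobs, no job is postponed on $K(t)$ with probability at least $3/4$. Thus $C\le8R$ with probability at least $1/2$.

The expected cost on $K(t)$ is then at least $36R^2$, whereas $R\cdot OPT(K(t))\le35R^2$. This is a contradiction. □

## 4 Conclusions

The logarithmic price of quoting due dates found in [2] depends on every quote being final. With a fixed amount of extra speed, each permitted postponement replaces that price by its logarithm, and this is the best possible. Only a fraction of the weight that is exponentially small in the competitive ratio ever needs to be postponed.

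Two questions remain open. We have not determined the dependence on $\epsilon$ when $\Lambda$ is small compared with $\log(1/\epsilon)$. At unit speed, with $q=\infty$ and $k$ unbounded, the optimal ratio for unweighted jobs lies between $\Omega(\delta^{-1/2})$ and $O(\delta^{-1})$, and we do not know the right exponent.
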